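# Sparse Bayesian Learning with Fewer Tasks than Nonzero Rows: A Sharp Threshold for a Unique Stationary Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task sparse Bayesian learning recovers a row-sparse coefficient matrix by minimizing a non-convex cost. Wang, Wipf, Yun, Chen and Wassell showed that within a cluster of tasks this cost has a single stationary point, for any full-spark dictionary, if the Gram matrix of the $D$ nonzero rows is well conditioned. Their hypothesis requires at least $D$ tasks. We prove that for Gaussian coefficients the condition need only hold, with an arbitrarily small margin, for the population covariance. The Gram matrix itself may have rank $o(D)$. For an $N\times M$ dictionary with $M/N\to\infty$ and $M=N^{1+o(1)}$, it suffices to have $(2+o(1))N\log(M/N)/\log N$ tasks, even if $D=0.99N$. No incoherence and no separation of row magnitudes is assumed. A matching construction shows that the constant 2 cannot be lowered. For a fixed ratio $M/N\ge3$, the number of tasks required has order $N/\log N$. The guarantee includes exact support recovery under small noise.

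## 1 INTRODUCTION

In compressive sensing and multi-task learning, a group of related signals is often explained by one small set of features. The usual model is

$$Y=\Phi X^*+E, \tag{1}$$

where $\Phi\in\mathbb R^{N\times M}$ is a dictionary with $M>N$, the columns of $Y\in\mathbb R^{N\times L}$ are the measurements from $L$ tasks, and $E$ is noise. The matrix $X^*$ has $D$ nonzero rows. We write $S$ for their indices and $\bar X\in\mathbb R^{D\times L}$ for the submatrix they form.

Sparse Bayesian learning (SBL) assigns a variance to each row and fits these variances by marginal likelihood (Tipping, 2001; Wipf & Rao, 2007). The clustered SBL objective of Wang et al. (2015) reduces to this problem on each cluster once the assignments are fixed and the dictionary is shared. Let $\kappa(\cdot)$ denote the spectral condition number, and put $\kappa^*(R)=\inf_\Psi\kappa(\Psi R\Psi)$, where $\Psi$ ranges over positive diagonal matrices. Theorem 2 of Wang et al. states that if $\operatorname{spark}(\Phi)=N+1$ and

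$$\kappa^*(\bar X\bar X^\top)<N/D, \tag{2}$$

then in the noiseless limit the cost has one stationary point, which recovers $X^*$. This extends a result for orthogonal rows (Wipf & Rao, 2007).

Condition (2) forces $\bar X$ to have rank $D$, and hence $L\ge D$. In that regime the MUSIC algorithm already finds the support. Its extensions to lower rank need part of the support to be found by other means (Kim et al., 2012; Lee et al., 2012). Wipf et al. (2015) develop a modified Bayesian method with the same motivation.

For the unmodified cost, the dictionary-free guarantees we know of with $L<D$ require the row norms to be widely separated (Wipf et al., 2011; Wipf, 2023). Other analyses concern the global optimum (Khanna & Murthy, 2017), a selected branch of stationary points (Xiao & Slock, 2026), or convergence to some stationary point (Balaji et al., 2026). These results do not exclude spurious stationary points when the rows have comparable size and outnumber the tasks.

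Section 2 lists the properties we seek, and Section 3 defines the model. Section 4 derives a deterministic criterion, which Section 5 uses to determine the number of tasks needed. Complete proofs follow the references. Our contributions are:

- A uniqueness criterion that contains (2) and also allows singular Gram matrices, smaller spark, and noise.
- A proof that Gaussian coefficients meet this criterion with $L=o(D)$ tasks, for every dictionary of sufficient spark, when $D$ is proportional to $N$ and $M=N^{1+o(1)}$.
- A lower bound on $L$ that matches in order, and also in the leading constant when $M/N\to\infty$.

## 2 MOTIVATING PRINCIPLES

The attraction of (2) is that it asks almost nothing of the dictionary. The price is that $\bar X\bar X^\top$ must be controlled in every direction of $\mathbb R^D$, which is impossible when $L<D$.

However, the cost of a fixed dictionary has only $M$ hyperparameters. It therefore tests the Gram matrix against a restricted family of matrices, and control on that family may be possible with far fewer tasks. We look for a guarantee with three properties:

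1. It holds for each dictionary of sufficient spark, however coherent its columns are.
2. It permits a rank-deficient $\bar X$ and arbitrary row scales, including equal ones.
3. It uses no more tasks than any guarantee with the first two properties must use.

## 3 MODEL DESCRIPTION

Let $\phi_i$ be the columns of $\Phi$, and let $k=\operatorname{spark}(\Phi)-1$, so that any $k$ columns are linearly independent. For $\nu>0$ and $\Lambda=\operatorname{diag}(\lambda)$ with $\lambda\ge0$, the cost is

$$\mathcal L(\lambda)=\frac1L\operatorname{tr}\left[YY^\top\Sigma^{-1}\right]+\log|\Sigma|,\qquad \Sigma=\nu I+\Phi\Lambda\Phi^\top. \tag{3}$$

This is equation (27) of Wang et al. (2015), divided by the cluster size. The associated estimate is $\hat X=\Lambda\Phi^\top\Sigma^{-1}Y$. Unmarked norms are Euclidean or spectral, and $x^i$ denotes row $i$ of $X^*$.

**Stationary Points:** We have $\partial\mathcal L/\partial\lambda_i=s_i-q_i$, where

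$$s_i=\phi_i^\top\Sigma^{-1}\phi_i,\qquad q_i=\frac1L\|Y^\top\Sigma^{-1}\phi_i\|^2.$$

A point is *stationary* if it satisfies the first-order conditions on the nonnegative orthant:

$$q_i\le s_i\ \text{ for all } i,\qquad q_i=s_i\ \text{ if }\lambda_i>0. \tag{4}$$

**Benign and Trapped Problems:** Put $\lambda_i^*=\|x^i\|^2/L$. We call $(\Phi,X^*)$ *benign* if the following holds for each $\rho\in[0,1)$.

- For all sufficiently small $\nu$ and all $E$ with $\|E\|^2\le\rho L\nu$, the cost (3) has exactly one stationary point, and its support is $S$.
- As $\nu\to0$, this point tends to $\lambda^*$ and its estimate tends to $X^*$, uniformly in $E$.

Taking $E=0$ gives the noiseless-limit conclusion of Wang et al.

We call $(\Phi,X^*)$ *trapped* if, for $E=0$ and all sufficiently small $\nu$, the cost has a non-global local minimum whose estimate stays bounded away from $X^*$ as $\nu\to0$. A trapped problem is not benign.

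**Coefficient Model:** In Section 5, the dictionary and support are fixed, and the columns of $\bar X$ are drawn independently from $\mathcal N(0,R)$ with $R\succ0$. A diagonal $R$ corresponds to the prior on which SBL is built, and has $\kappa^*(R)=1$. The cost does not use $R$, $S$ or $D$.

## 4 CRITERION DERIVATION

Factor $\bar X=AG$ with $A\in\mathbb R^{D\times D}$ invertible, and define

$$U=\Phi_SA,\qquad C=\frac1LGG^\top,\qquad \mathcal H=\{U^\top\Sigma^{-1}U:\ \lambda\ge0,\ \nu>0\}.$$

The family $\mathcal H$ is closed under positive scaling and does not depend on $G$. Let $q_i^0=\phi_i^\top\Sigma^{-1}UCU^\top\Sigma^{-1}\phi_i$ be the value of $q_i$ without noise.

For any $\kappa>\kappa^*(AA^\top)$ there is a positive diagonal $\Delta$ with $\Delta\preceq AA^\top\preceq\kappa\Delta$. Suppose that $q_i^0\le\theta s_i$ for all $i\in S$, as happens with $\theta=1$ at a stationary point when $E=0$. Then $H=U^\top\Sigma^{-1}U$ satisfies

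$$\operatorname{tr}(CH^2)\le\kappa\sum_{i\in S}\Delta_{ii}q_i^0\le\kappa\theta\sum_{i\in S}\Delta_{ii}s_i\le\kappa\theta\operatorname{tr}H. \tag{5}$$

Stationarity thus bounds $\operatorname{tr}(CH^2)$ from above. The next lemma shows that a suitable lower bound on $\mathcal H$ gives uniqueness.

**Lemma 1.** *Let $D<k$. Suppose there are $\tau,c>0$ such that*

$$\operatorname{tr}(CH)\operatorname{tr}(H)\le\tau\operatorname{tr}(CH^2)\quad\text{and}\quad\operatorname{tr}(CH)\ge c\operatorname{tr}H\qquad\text{for all }H\in\mathcal H. \tag{6}$$

*If $\tau\,\kappa^*(AA^\top)<k$, then $(\Phi,X^*)$ is benign.*

The proof is in Supplement A. If $\bar X$ has rank $D$, take $A=(\bar X\bar X^\top/L)^{1/2}$. Then $C=I$, and (6) holds with $\tau=D$ by Cauchy–Schwarz. Lemma 1 therefore contains the theorem of Wang et al. It does not, however, require $C$ to be invertible.

## 5 ANALYSIS

**Behavior Above the Threshold:** Our main result moves condition (2) from the sample to the population.

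**Theorem 1.** *Fix $\eta\in(0,1]$ and put $K=4500/\eta$. There is an $N_0$, depending only on $\eta$, with the following property. Let $\Phi$ and $S$ be arbitrary, and let the columns of $\bar X$ be independent $\mathcal N(0,R)$ vectors, where*

$$(1+\eta)\,\kappa^*(R)\le\frac{\operatorname{spark}(\Phi)-1}{D}. \tag{7}$$

*If $N\ge N_0$, $M\le N^{1+\eta/120}$ and*

$$L\ge(2+\eta)\frac{N\log(KM/N)}{\log N}, \tag{8}$$

*then $(\Phi,X^*)$ is benign with probability at least $1-4e^{-\eta^2L/7200}$. The same conclusion holds for all $N$ and $M$ if $L\ge3600D/\eta^2$.*

For example, take any full-spark dictionary with $M=10N$, and $D=\lfloor0.99N\rfloor$ independent Gaussian rows with arbitrary positive variances. Then $O(N/\log N)$ tasks suffice. The rank of $\bar X$ is a vanishing fraction of $D$, and the left side of (2) is infinite.

Supplement B proves the theorem by dividing $\mathcal H$ into two classes. On matrices without a dominant eigenvalue, $\operatorname{tr}(CH)$ is uniformly at least nearly its mean. For the remaining matrices, we show that the leading eigenvectors lie within distance roughly $N^{-1/2}$ of a fixed set of only $(KM/N)^N$ points. It is then enough that $C$ does not nearly annihilate any of these points.

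**Behavior Below the Threshold:** With fewer tasks, such nearly annihilated directions can occur, and they create local minima.

**Theorem 2.** *Fix $\eta\in(0,1]$. Let $N\to\infty$ with $D<N$, with $D/N$ bounded away from zero, and with $3N\le M=N^{1+o(1)}$. Let $b$ be the largest even integer not exceeding $M/N-1$, and suppose that*

$$1\le L\le(2-\eta)\frac{N\log b}{\log N}.$$

*Then there are deterministic $N\times M$ dictionaries $\Phi$, with unit-norm columns and spark $N+1$, and supports of size $D$, such that for $R=I$ the pair $(\Phi,X^*)$ is trapped with probability $1-o(1)$.*

The proof is in Supplement C. As in Theorem 1, the dictionary is chosen before the coefficients are drawn, so the two results can be compared directly.

Let $L^*(N,M,D)$ be the least integer such that, for all $L\ge L^*$, every full-spark dictionary and every support of size $D$ give a benign problem with probability at least $1/2$ when $R=I$.

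**Corollary 1.** *Let $D/N$ remain in a compact subset of $(0,1)$, and let $3N\le M=N^{1+o(1)}$. Then $L^*=\Theta(N\log(M/N)/\log N)$. If also $M/N\to\infty$, then*

$$L^*=(2+o(1))\frac{N\log(M/N)}{\log N}.$$

This follows by applying both theorems with arbitrarily small fixed $\eta$. Both $\log b$ and $\log(KM/N)$ have order $\log(M/N)$, and both are asymptotic to it when $M/N\to\infty$.

## 6 CONCLUSION

A unique stationary point of the multi-task SBL cost does not require full row rank or separated row magnitudes. For Gaussian coefficients and moderately overcomplete dictionaries, a vanishing number of tasks per nonzero row is enough, and we have identified the threshold for a guarantee that covers every dictionary.

These results are asymptotic, and we have not optimized $K$ or $N_0$. The admissible noise level depends on the instance. As in Theorem 2 of Wang et al. (2015), the cluster assignments are fixed and the tasks share a dictionary. The leading constant for bounded $M/N$ remains open.

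# Supplementary Material

## A PROOF OF LEMMA 1

Choose $\kappa>\kappa^*(AA^\top)$ with $\kappa\tau<k$, and fix $\rho<1$. Take any sequence $\nu\to0$, together with admissible noise matrices and stationary points. Steps 1–4 show that along a subsequence the support is $S$, $\lambda\to\lambda^*$, and $\hat X\to X^*$. Throughout, $\Phi$ and $X^*$ are fixed.

Put $z_i=\Sigma^{-1}\phi_i$. Since $\nu\|z_i\|^2\le z_i^\top\Sigma z_i=s_i$, we have

$$\left|\sqrt{q_i}-\sqrt{q_i^0}\right|\le\sqrt{\rho\nu}\,\|z_i\|\le\sqrt{\rho s_i}. \tag{9}$$

**Step 1: The heavily weighted columns span the true ones.** By (4) and (9), inequality (5) applies with $\theta=4$. Then (6) gives $\operatorname{tr}(CH)\le4\kappa\tau$ and $\operatorname{tr}H\le4\kappa\tau/c$. Hence $s_i$ is bounded for $i\in S$.

Pass to a subsequence on which each ratio $\lambda_i/\nu$ either stays bounded or tends to infinity. Let $T$ be the set of indices of the second kind, and let $V$ be the span of their columns. Write

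$$\Sigma=\Sigma_T+\Sigma',\qquad\Sigma_T=\Phi_T\Lambda_T\Phi_T^\top,\qquad\Sigma'\succeq\nu I,\qquad\|\Sigma'\|=O(\nu).$$

If $\phi_i\notin V$, choose a fixed $v\perp V$ with $v^\top\phi_i=1$. Cauchy–Schwarz gives $s_i\ge1/(v^\top\Sigma v)\to\infty$. Therefore $\phi_i\in V$ for every $i\in S$.

**Step 2: The dimension of $V$ is less than $k$.** Suppose $\phi_i\in V$, and split $z_i=z'+z''$ with $z'\in V$ and $z''\perp V$. Since $z''^\top\Sigma z_i=0$ and $\Sigma_Tz''=0$, we have $z''^\top\Sigma'z_i=0$. Thus $z_i^\top\Sigma'z_i=z'^\top\Sigma'z_i$, and Cauchy–Schwarz yields

$$\nu\|z_i\|^2\le z_i^\top\Sigma'z_i\le z'^\top\Sigma'z'=o(z'^\top\Sigma_Tz')=o(s_i).$$

Here we used that the smallest eigenvalue of $\Sigma_T$ on $V$, divided by $\nu$, tends to infinity.

By (4) and (9), it follows that $q_i^0\le(1+o(1))s_i$ on $S$ and $q_i^0=(1+o(1))s_i$ on $T$. The first relation, with (5) and (6), gives $\operatorname{tr}(CH)\le(1+o(1))\kappa\tau$. The second gives

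$$\operatorname{tr}(\Sigma^{-1}\Sigma_T)=\sum_{i\in T}\lambda_is_i=(1+o(1))\operatorname{tr}(CU^\top\Sigma^{-1}\Sigma_T\Sigma^{-1}U)\le(1+o(1))\operatorname{tr}(CH).$$

The left side is at least $\operatorname{tr}[(\Sigma_T+\|\Sigma'\|I)^{-1}\Sigma_T]$, which tends to $\dim V$. So $\dim V\le\kappa\tau<k$.

Any $\dim V+1$ columns are therefore independent, so $V$ contains at most $\dim V$ columns. Consequently $|T|=\dim V<k$ and $S\subseteq T$.

**Step 3: The support is $S$.** Fix $j\in S$ and $i\notin S$. The columns indexed by $T\cup\{i\}$ are independent. Choose a fixed $v$ with $v^\top\phi_j=1$ that is orthogonal to all the others. Then $s_j\ge1/(\lambda_j+O(\nu))$, so $\lambda_j$ is bounded away from zero. Also,

$$0=v^\top\phi_i=v^\top\Sigma z_i=\lambda_j\phi_j^\top z_i+v^\top\Sigma'z_i,$$

and $|v^\top\Sigma'z_i|\le(v^\top\Sigma'v)^{1/2}s_i^{1/2}$. Hence $|\phi_j^\top z_i|=O(\sqrt{\nu s_i})$.

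This holds for each $j\in S$, so $q_i^0=O(\nu s_i)$. By (9), eventually $q_i\le(\sqrt\rho+o(1))^2s_i<s_i$. Condition (4) then forces $\lambda_i=0$.

**Step 4: The limit.** Put $J=\Lambda_S+\nu(\Phi_S^\top\Phi_S)^{-1}$ and $\tilde X=\Phi_S^\dagger Y=\bar X+O(\sqrt\nu)$. On points supported in $S$, the cost equals

$$\frac1L\operatorname{tr}(J^{-1}\tilde X\tilde X^\top)+\log|J| \tag{10}$$

up to a term independent of $\lambda$. The diagonal of $\Lambda_S$ is bounded away from zero, so $J^{-1}\Lambda_S\to I$. Multiplying the $j$-th stationarity equation of (10) by $\lambda_j^2$ gives

$$\frac1L\|\tilde X^\top J^{-1}\Lambda_Se_j\|^2=\lambda_j(J^{-1}\Lambda_S)_{jj}.$$

Therefore $\lambda_j\to\lambda_j^*$. The nonzero rows of $\hat X$ form the matrix $\Lambda_SJ^{-1}\tilde X$, which tends to $\bar X$.

**Step 5: Existence and uniqueness.** The original sequence was arbitrary. Thus for small $\nu$ all stationary points have support $S$, and the convergence above is uniform over stationary points and admissible $E$.

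Near $\lambda_S^*$, the function (10) converges uniformly, with two derivatives, to $\sum_{j\in S}(\lambda_j^*/\lambda_j+\log\lambda_j)$. The Hessian of this limit at $\lambda_S^*$ is positive definite. For small $\nu$, (10) is therefore strictly convex on a fixed ball containing all stationary points, so there is at most one. There is at least one because (3) is continuous and coercive on the orthant. ∎

## B PROOF OF THEOREM 1

We use four standard facts.

**(F1)** Let $G$ be a $D\times L$ standard Gaussian matrix and let $t\ge0$. Then $\Pr(\|G\|>\sqrt L+\sqrt D+t)\le e^{-t^2/2}$. If $L\ge D$, then also $\Pr(\sigma_{\min}(G)<\sqrt L-\sqrt D-t)\le e^{-t^2/2}$ (Davidson & Szarek, 2001).

**(F2)** For independent standard Gaussians $\xi_i$, a nonzero vector $a\ge0$, and $x>0$, we have $\Pr(\sum_ia_i(\xi_i^2-1)\le-2\|a\|\sqrt x)\le e^{-x}$ (Laurent & Massart, 2000).

**(F3)** Chernoff's bound gives $\Pr(\chi_n^2\le xn)\le(ex)^{n/2}$ for $x>0$, and $\Pr(\chi_n^2\ge(1+\delta)n)\le e^{-n\delta^2/8}$ for $0<\delta\le1$.

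**(F4)** A list of $r$ real polynomials of degree at most $d$ in $n\le r$ variables takes at most $(8edr/n)^n$ sign patterns in $\{-,0,+\}^r$ (Warren, 1968; Goldberg & Jerrum, 1995).

Take $A=R^{1/2}$, so that $G$ is standard Gaussian and $\mathcal H$ is deterministic. By (7) we have $D<k$, so all members of $\mathcal H$ are positive definite. Set

$$\delta=\eta/10,\qquad\alpha=\eta/60,\qquad Q=N^\alpha.$$

Condition (6) is homogeneous, so we consider only $H\in\mathcal H$ with $\operatorname{tr}H=1$. Call such an $H$ *flat* if $\|H\|\le1/Q$, and *spiked* otherwise. In this section, "large $N$" means larger than a constant depending only on $\eta$.

### B.1 Covering the leading eigenvectors

**Lemma 2.** *Let $N$ be large and $N<M\le NQ$. There is a set $\mathcal V$ of at most $(KM/N)^N$ unit vectors, depending only on $\Phi$, $U$ and $\eta$, such that every leading unit eigenvector of every spiked $H$ is within $Q^3/\sqrt N$ of $\mathcal V$.*

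*Proof.* Write $\Sigma=\sum_{i=1}^{M+N}f_if_i^\top$, where the $f_i$ are the columns of $[\Phi\Lambda^{1/2},\sqrt\nu I]$. For an index set $T$ such that $\Sigma_T=\sum_{i\in T}f_if_i^\top$ is invertible, put $H_T=U^\top\Sigma_T^{-1}U$.

*Reduction to a basis.* We use the greedy deletion argument from matrix subset selection (de Hoog & Mattheij, 2007; Avron & Boutsidis, 2013). Let $\ell_i=f_i^\top\Sigma_T^{-1}f_i\le1$ and $a_i=U^\top\Sigma_T^{-1}f_i$. If $\ell_i<1$, then deleting $i$ preserves invertibility, and

$$H_{T\setminus\{i\}}=H_T+\frac{a_ia_i^\top}{1-\ell_i}.$$

We have $\sum_{i\in T}\|a_i\|^2=\operatorname{tr}H_T$ and $\sum_{i\in T}(1-\ell_i)=|T|-N$. So whenever $|T|>N$, some deletion increases the trace by at most $\operatorname{tr}(H_T)/(|T|-N)$. Starting from all $M+N$ indices gives a nested chain of sets with

$$\operatorname{tr}H_T\le\frac{M+1}{|T|-N+1}.$$

Let $m=\lceil N/Q\rceil$. Denote by $H_1$ and $H_0$ the matrices in this chain with $|T|=N+m$ and $|T|=N$, respectively. Then

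$$H\preceq H_1\preceq H_0,\qquad\operatorname{rank}(H_0-H_1)\le m,\qquad\operatorname{tr}H_1\le M/m\le Q^2,\qquad\operatorname{tr}H_0\le M+1\le N^2.$$

At most $m$ eigenvalues of $H_1$ exceed $Q^3/N$. Hence at most $2m$ eigenvalues of $H_0$ do so.

*Rounding.* The final set $T$ selects an invertible submatrix $B$ of $[\Phi,I]$. We can write

$$H_0=\sum_{l=1}^Nt_lu_lu_l^\top,\qquad0\le t_l\le N^2,$$

where $u_l$ is the normalized $l$-th row of $B^{-1}U$. For a zero row, take $u_l=e_1$ and $t_l=0$. The vectors $u_l$ depend on $T$ but not on the weights $\lambda,\nu$.

Round each $t_l$ up to the nearest number $\hat t_l$ of the form $Q^j/N^2$, with $j\ge0$ an integer. There are at most $4/\alpha+2\le5/\alpha$ possible values, and $\hat t_l\le Qt_l+N^{-2}$. Thus $\hat H=\sum_l\hat t_lu_lu_l^\top$ satisfies

$$H\preceq\hat H\preceq QH_0+I/N.$$

Let $\mathcal W$ be the span of the eigenvectors of $\hat H$ whose eigenvalues exceed $2Q^4/N$. Its dimension is at most $2m$. As $H$ varies, the number of possible subspaces $\mathcal W$ is at most

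$$\binom{M+N}{N}(5/\alpha)^N\le\left(\frac{10eM}{\alpha N}\right)^N.$$

*Approximation.* Let $h$ be a leading unit eigenvector of a spiked $H$, and let $x$ be its projection onto $\mathcal W^\perp$. Then

$$\frac{\|x\|^4}{Q}\le\|H\|(h^\top x)^2\le x^\top Hx\le x^\top\hat Hx\le\frac{2Q^4}{N}\|x\|^2.$$

So $\|x\|^2\le2Q^5/N<1$, and $h$ is within $2\|x\|$ of a unit vector in $\mathcal W$.

The unit sphere of $\mathcal W$ has an $N^{-1/2}$-net with at most $(1+2\sqrt N)^{2m}\le e^N$ points. Let $\mathcal V$ be the union of these nets. The distance from $h$ to $\mathcal V$ is at most $(2\sqrt2Q^{5/2}+1)/\sqrt N\le Q^3/\sqrt N$. The size bound follows from $10e^2/\alpha\le K$. ∎

### B.2 Verifying the criterion

By Lemma 1 and (7), it suffices to prove (6) with $\tau=(1+\eta/2)D$.

Cauchy–Schwarz gives $[\operatorname{tr}(CH)]^2\le\operatorname{tr}(C)\operatorname{tr}(CH^2)$, and we have $(1+\delta)/(1-2\delta)\le1+\eta/2$. So a trace-one $H$ satisfies both inequalities in (6), for any $c\le1-2\delta$, whenever

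$$\operatorname{tr}C\le(1+\delta)D\qquad\text{and}\qquad\operatorname{tr}(CH)\ge1-2\delta. \tag{11}$$

**Many Tasks:** Suppose $L\ge3600D/\eta^2$. Apply (F1) with $t=\delta\sqrt L/6$. Except with probability $2e^{-\delta^2L/72}$, all eigenvalues of $C$ lie in $[1-\delta,1+\delta]$. Then (11) holds for every $H$, which proves the last assertion of the theorem.

From now on, assume $L<3600D/\eta^2$, together with (8), $M\le N\sqrt Q$, and large $N$. These imply $L\ge N/\log N$ and $D\ge N/Q$. By (F1) and (F3), except with probability $e^{-L/2}+e^{-\delta^2L/8}$,

$$\|C\|\le(\sqrt{D/L}+2)^2\le Q,\qquad\operatorname{tr}C\le(1+\delta)D. \tag{12}$$

**Flat Matrices:** The entries of $H/\operatorname{tr}H$ lie in $[-1,1]$ and have the form $p_{ij}/p$, where

$$p_{ij}=(U^\top\operatorname{adj}(\Sigma)U)_{ij},\qquad p=\sum_ip_{ii}>0.$$

These are polynomials of degree at most $N$ in the $M+1$ variables $(\lambda,\nu)$. Consider all polynomials $p_{ij}-(a/N^2)p$ with integer $|a|\le N^2$, and pad the list to length $3N^4$ by repetition. By (F4), the list has at most $N^{6M}$ sign patterns.

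Two trace-one matrices $H,H'$ with the same pattern differ entrywise by at most $N^{-2}$. On the event (12),

$$|\operatorname{tr}(C(H-H'))|\le\|C\|_F\|H-H'\|_F\le Q/\sqrt N\le\delta.$$

For each pattern attained by a flat matrix, fix one flat representative $H'$. It satisfies $\|H'\|_F^2\le1/Q$. The variable $\operatorname{tr}(CH')$ is a weighted sum of independent $\chi_1^2$ variables. Its weights sum to one and have squared norm at most $1/(QL)$. By (F2),

$$\Pr(\operatorname{tr}(CH')\le1-\delta)\le e^{-\delta^2QL/4}.$$

Since $M\log N=o(QL)$, the union bound over all representatives is at most $e^{-L}$. Outside this event, and on (12), every flat $H$ satisfies (11).

**Spiked Matrices:** For a fixed unit vector $v$, (F3) gives

$$\Pr\left(v^\top Cv\le4Q^8/N\right)\le(4eQ^8/N)^{L/2}\le N^{-(1-9\alpha)L/2}.$$

By Lemma 2 and (8),

$$|\mathcal V|\le N^{L/(2+\eta)}\le N^{(1/2-\eta/6)L}.$$

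Thus, except with probability $N^{-\eta L/12}$, every $v\in\mathcal V$ satisfies $\|C^{1/2}v\|\ge2Q^4/\sqrt N$. Together with (12), this shows that a leading unit eigenvector $h$ of any spiked $H$ satisfies

$$\|C^{1/2}h\|\ge\frac{2Q^4-Q^{7/2}}{\sqrt N}\ge\frac{Q^4}{\sqrt N}.$$

Because $\|H\|>1/Q$, we obtain $\operatorname{tr}(CH)\ge Q^7/N$ and $\operatorname{tr}(CH^2)\ge Q^6/N$. Therefore

$$\operatorname{tr}(CH)\operatorname{tr}H\le Q\le\frac N{Q^5}\operatorname{tr}(CH^2)\le D\operatorname{tr}(CH^2).$$

This establishes (6) on all of $\mathcal H$, with $c=\min\{1-2\delta,Q^7/N\}$. The total failure probability is at most

$$e^{-L/2}+e^{-\delta^2L/8}+e^{-L}+N^{-\eta L/12}\le4e^{-\eta^2L/7200}.\qquad∎$$

## C PROOF OF THEOREM 2

We first show that a hyperplane spanned by incorrect columns creates a local minimum if it passes close enough to the data. We then construct a dictionary with many candidate hyperplanes and show that one of them is close enough.

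### C.1 A sufficient condition for trapping

**Lemma 3.** *Let $D<N$ and $Y=\Phi X^*$. Suppose that an invertible matrix $P$ has the following properties.*

1. *Every row of $W=PY/\sqrt L$ has unit norm.*
2. *Up to nonzero scalar factors, $N-1$ columns of $P\Phi$ with indices outside $S$ are $e_1,\dots,e_{N-1}$, and every other column is $e_N+u_i$ with $\|u_i\|\le\zeta$.*
3. *$\zeta\|W\|^2\le10^{-3}$.*

*Then $(\Phi',X^*)$ is trapped for every $\Phi'$ sufficiently close to $\Phi$.*

*Proof.* Absorb the scalar factors into $\lambda$, and label the first group of columns $1,\dots,N-1$. Let $t$ be the total weight on the remaining columns. Let $\mathcal K$ be the compact set of $\lambda\ge0$ for which $\lambda_1,\dots,\lambda_{N-1},t$ all lie in $[1/2,2]$.

First take $\Phi'=\Phi$ and $\nu=0$. On $\mathcal K$,

$$P\Sigma P^\top=\Sigma_0+\Xi,\qquad\Sigma_0=\operatorname{diag}(\lambda_1,\dots,\lambda_{N-1},t),$$

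where $\Xi$ has nuclear norm at most $t(2\zeta+\zeta^2)\le5\zeta$. Up to a constant, the cost is $F(\Sigma_0+\Xi)$, where $F(Z)=\operatorname{tr}(WW^\top Z^{-1})+\log|Z|$.

Since $\|W\|\ge1$, we have $\zeta\le10^{-3}$. Along the segment from $\Sigma_0$ to $\Sigma_0+\Xi$, it follows that $Z\succeq0.49I$. The gradient $Z^{-1}-Z^{-1}WW^\top Z^{-1}$ is a difference of positive semidefinite matrices, and so has norm at most $5\|W\|^2$ there. The cost thus differs by at most $25\zeta\|W\|^2\le0.025$ from

$$F(\Sigma_0)=\sum_{l<N}f(\lambda_l)+f(t),\qquad f(x)=1/x+\log x.$$

The function $f$ is minimized at 1, and both $f(1/2)$ and $f(2)$ exceed $f(1)$ by more than $0.19$. Fix a point of $\mathcal K$ at which all $N$ arguments equal 1. At any point of $\mathcal K$ where some argument equals $1/2$ or $2$, the cost is larger by at least $0.14$.

By uniform continuity, a positive gap persists for all $(\Phi',\nu)$ near $(\Phi,0)$, with data $\Phi'X^*$. A minimizer over $\mathcal K$ then has all $N$ arguments in $(1/2,2)$, so it is a local minimum on the orthant.

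At these minima, $\Sigma$ and $\Sigma^{-1}$ stay bounded as $\nu\to0$. Their cost therefore stays bounded, whereas $\mathcal L(\lambda^*)\to-\infty$ because $D<N$. So they are not global minima. Finally, (4) gives $\|\hat x^1\|^2/L=\lambda_1^2q_1=\lambda_1^2s_1$, which is bounded away from zero, while the corresponding row of $X^*$ vanishes. ∎

### C.2 The dictionary

Partition $\{1,\dots,N-1\}$ into $D$ nonempty blocks of sizes $p_i\le p$, where $p$ is a constant. This is possible because $D/N$ is bounded away from zero. Let $\mathcal D=\{\pm1,\pm3,\dots,\pm(b-1)\}$, a set with $b$ elements. The dictionary has the following columns.

- For each block $i$, it has the column $\phi_i=p_i^{-1/2}\sum_{l\in\text{block }i}e_l$. These columns form the support $S$.
- If $l$ is the $j$-th element of block $i$, it has the $b$ columns $e_l-\sqrt{p_i}\,g\,b^{-j}e_N$ with $g\in\mathcal D$.
- Copies of $e_N$ bring the total from $D+b(N-1)$ up to $M$.

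We normalize the columns and restore full spark at the end.

Choosing one digit $g_l\in\mathcal D$ for each $l<N$ selects $N-1$ columns outside $S$. They are orthogonal to the vector $n$ with $n_N=1$ and $n_l=\sqrt{p_i}\,g_lb^{-j}$. Put $h=\Phi_S^\top n$.

The coordinate $h_i$ is the sum of $g_lb^{-j}$ over block $i$. As the digits of that block vary, $h_i$ runs once through the odd multiples of $b^{-p_i}$ in $(-1,1)$. The vectors $h$ therefore form a product set $\mathcal G$ of size $b^{N-1}$, and every coordinate satisfies $|h_i|\ge b^{-p}$.

Since $R=I$, the matrix $\bar X=G$ is standard Gaussian. Define

$$\varepsilon=\begin{cases}N^{-1/2-\eta/8},&L>N/\log^2N,\\N^{-5},&L\le N/\log^2N.\end{cases}$$

### C.3 Finding a close hyperplane

**Lemma 4.** *With probability $1-o(1)$, some $h\in\mathcal G$ satisfies $\|G^\top h\|\le\varepsilon\sqrt L\,\|h\|$.*

*Proof.* We use the second moment method, as in random number partitioning and Gaussian vector balancing (Karmarkar et al., 1986; Turner et al., 2020). The hypotheses give $L=o(D)$ and $\varepsilon^2L=o(1)$.

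A uniform element of $\mathcal G$ has independent symmetric coordinates in $[-1,1]$, each with second moment at least $1/4$. For large $N$, the set $\mathcal G'=\{h\in\mathcal G:\|h\|^2\ge D/8\}$ therefore contains at least half of $\mathcal G$. Let $Z$ count the elements of $\mathcal G'$ that satisfy the required inequality.

*First moment.* Each element succeeds with the same probability $P_0$, the standard Gaussian measure of the ball of radius $\varepsilon\sqrt L$ in $\mathbb R^L$. This ball contains $[-\varepsilon,\varepsilon]^L$, so $P_0\ge(\varepsilon/2)^L$. For either choice of $\varepsilon$,

$$L\log(2/\varepsilon)\le(1-\eta/4+o(1))N\log b.$$

Hence, for large $N$,

$$\mathbb EZ=|\mathcal G'|P_0\ge b^{\eta N/5}. \tag{13}$$

*Second moment.* Let $\theta$ be the angle between $h$ and $h'$. If $\sin\theta>0$, then conditionally on $G^\top h$, the density of $G^\top h'/\|h'\|$ is at most $(2\pi\sin^2\theta)^{-L/2}$. On the ball above, the standard Gaussian density is at least $(2\pi)^{-L/2}e^{-\varepsilon^2L/2}$. Therefore

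$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le e^{\varepsilon^2L/2}\,\mathbb E_{h,h'}\min\{P_0^{-1},(\sin\theta)^{-L}\}, \tag{14}$$

where $h,h'$ are independent and uniform on $\mathcal G'$.

Fix $h$. All bounds below are uniform in this choice. Hoeffding's inequality gives

$$\Pr(|\cos\theta|\ge t)\le4e^{-t^2D/16}. \tag{15}$$

Also, if $\sin\theta\le s\le1$, then $h'$ lies within $2s\sqrt D$ of one of at most $3/s$ centers. These centers are the points $a\sqrt D\,h/\|h\|$, where $a\in[-1,1]$ is a multiple of $s$.

Put $s_0=c_0b^{-p}$, where $c_0\in(0,1/4)$ is a small constant, and put $\sigma=\sqrt3/2$. We split the expectation in (14) into three ranges.

*(i) $\sin\theta>\sigma$.* Here $(\sin\theta)^{-L}\le e^{L\cos^2\theta}$. By (15), the contribution is at most

$$1+4L\int_0^\infty e^{-(D/16-L)x}\,dx=1+o(1).$$

*(ii) $\sin\theta<s_0$.* Consider a grid point within $2s_0\sqrt D$ of a given center. At most $4c_0^2D$ of its coordinates differ from the center by $b^{-p}$ or more. The grid spacing is at least $2b^{-p}$, so the center determines all its other coordinates. The number of possible $h'$ is thus at most

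$$\frac3{s_0}\left(\frac{eb^p}{4c_0^2}\right)^{4c_0^2D}\le b^{\eta N/8},$$

provided $c_0$ is small in terms of $\eta$ and $p$, and $N$ is large. By (13), this range contributes at most $b^{\eta N/8}/(|\mathcal G'|P_0)=o(1)$.

*(iii) $s_0\le\sin\theta\le\sigma$.* Let $z$ be a center and let $h'$ be uniform on $\mathcal G$. Comparing a grid sum with its largest term plus an integral gives

$$\mathbb E\,e^{-(h_i'-z_i)^2/s^2}\le b^{-p_i}+s\sqrt\pi/2\le1/b+s.$$

Markov's inequality, a union bound over centers, and conditioning on $\mathcal G'$ now yield

$$\Pr(\sin\theta\le s)\le\frac6s\left[e^4(1/b+s)\right]^D.$$

For $s\ge s_0$ we have $1/b\le(s/c_0)^{1/p}$. So there is a constant $s_1\in(0,\sigma)$ such that the bracket is at most $s^{1/(2p)}$ whenever $s_0\le s\le s_1$. For $s_1\le s\le\sigma$, inequality (15) bounds the probability by $4e^{-D/64}$. Together these give a constant $c_1>0$ with

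$$\Pr(\sin\theta\le s)\le6s^{c_1D}\qquad\text{for all }s\in[s_0,\sigma].$$

Summing over the intervals $(\sigma^{j+1},\sigma^j]$ bounds the contribution by $\sum_{j\ge1}6\sigma^{jc_1D-(j+1)L}=o(1)$.

The right side of (14) is therefore at most $1+o(1)$, and $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. ∎

### C.4 Completing the proof

Take $h$ from Lemma 4, with its digits and normal vector $n$. Set

$$y=\|G^\top h\|/\sqrt L,\qquad r_i=\|x^i\|/\sqrt L,\qquad r=\min_{i\in S}r_i.$$

Almost surely these are positive, and $y\le\varepsilon\sqrt N$. Define an invertible map $P$ by

$$(Pv)_l=\frac{\sqrt{p_i}}{r_i}v_l\quad\text{for }l\text{ in block }i,\qquad(Pv)_N=\frac{n^\top v}{y}.$$

The first $N-1$ rows of $W=PY/\sqrt L$ are the normalized rows of $G$, each repeated at most $p$ times. The last row also has unit norm. Hence

$$\|W\|^2\le\min\left\{N,\ 1+\frac{p\|G\|^2}{Lr^2}\right\}.$$

The selected columns map to multiples of $e_1,\dots,e_{N-1}$. Every other column $\phi$ satisfies $|n^\top\phi|\ge b^{-p}$, and the first $N-1$ coordinates of $P\phi$ have norm at most $\sqrt p/r$. So property 2 of Lemma 3 holds with

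$$\zeta=\sqrt p\,b^py/r\le N^{1/2+o(1)}\varepsilon/r.$$

It remains to check property 3.

- If $L>N/\log^2N$, then (F1) and (F3) give $r\ge1/2$ and $\|G\|^2/L=O(\log^2N)$ with probability $1-o(1)$. Thus $\zeta\|W\|^2\le N^{-\eta/8+o(1)}$.
- If $L\le N/\log^2N$, then (F3) gives $r\ge N^{-2}$ with probability $1-o(1)$. Using $\|W\|^2\le N$, we get $\zeta\|W\|^2\le N^{-3/2+o(1)}$.

Lemma 3 therefore applies on an event of probability $1-o(1)$.

The columns in $S$ already have unit norm. Normalizing the others changes neither $Y$ nor the hypotheses of Lemma 3. Full-spark dictionaries are dense among those with unit-norm columns, so we may choose a deterministic sequence $\Phi^{(j)}\to\Phi$ of unit-norm dictionaries with spark $N+1$.

For each $X^*$ in the event above, Lemma 3 shows that $(\Phi^{(j)},X^*)$ is trapped for all sufficiently large $j$. By continuity of probability, one deterministic $j$ works on all of that event except a part of probability at most $1/N$. This $\Phi^{(j)}$ is the required dictionary. ∎
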